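# Treewidth and the Integrality Gap of Traffic Signal Offset Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sinusoidal model of traffic flow, signal offsets are chosen to minimize the total squared queue length, and a semidefinite relaxation bounds this minimum from below. The treewidth of the network is known to control the time needed to solve the relaxation. In this paper, we show that it also controls the accuracy. On every network of treewidth at most $k$, the minimum is at most $O(\sqrt{k\log(k+1)})$ times the semidefinite bound, whatever the size of the network, its flows and its travel times. Conversely, we construct planar networks of treewidth at most $k$ on which the ratio is $\Omega(\sqrt k)$. The worst-case integrality gap is therefore $k^{1/2+o(1)}$. Both bounds also hold for weighted least-squares phase synchronization.

## I. Introduction

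Traffic signals that share a cycle length are coordinated through their *offsets*. In the model of Coogan et al. [1], each offset is a unit complex number, and the total squared queue length is a Hermitian quadratic form in these numbers. In estimation theory, minimizing such a form is called least-squares phase synchronization. Three quantities are attached to a network:

- the *optimal value* $\mathrm{opt}$, which is the least total squared queue length;
- the *semidefinite bound* $\mathrm{sdp}\le\mathrm{opt}$, against which computed offsets are certified; and
- the *treewidth* $k$, which measures how far the network is from a tree.

Ouyang, Zhang, Lavaei and Varaiya [2] showed that small treewidth makes $\mathrm{sdp}$ cheap to compute. We ask whether it also makes $\mathrm{sdp}$ accurate: how large can $\mathrm{opt}/\mathrm{sdp}$ be on a network of treewidth $k$?

### A. Previous Approaches

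The experiments in [2] bound this ratio by about $1.01$ on several city networks. The guarantee proved there concerns a different ratio. The queue objective is subtracted from a large constant, and the difference is maximized to within a factor $\pi/4$ using [3]. For the queues this gives an additive error, which can be arbitrarily large compared with $\mathrm{opt}$. Grothendieck inequalities on graphs [4], [5] also concern maximization. For real forms with zero diagonal, they give a gap that is at most logarithmic in the treewidth and is bounded on planar graphs.

For the minimization problem, the relaxation is exact on trees (see [1], [6]), and with high probability on complete graphs with moderate Gaussian noise [7], [8]. The closest worst-case result is the Cheeger inequality of Bandeira, Singer and Spielman [9]. Its multiplicative loss is inversely proportional to the spectral gap of the graph, so it is unbounded even on cycles. Dynamic programming has long been used to select offsets on tree-like networks [10], but it gives no information about the relaxation.

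There is also related work in metric geometry. Weighted graphs of bounded treewidth have Assouad–Nagata dimension at most one [11], [12], which implies that Lipschitz maps into the circle can be extended [13]. Retractions of graphs to cycles are studied in [14]. These results concern the maximum stretch of an edge. They suggest that our ratio is bounded for fixed $k$, but do not give its growth. We know of no earlier bound on it in terms of treewidth.

### B. Main Results

Let $\mathrm{gap}(k)$ be the supremum of $\mathrm{opt}/\mathrm{sdp}$ over networks of treewidth at most $k$ with $\mathrm{opt}>0$. We prove that there are absolute constants $c,C>0$ such that
$$c\sqrt k\ \le\ \mathrm{gap}(k)\ \le\ C\sqrt{k\log(k+1)}\qquad\text{for all }k\ge1 .$$
The upper bound is proved in Sections III and IV by a randomized rounding whose guarantee holds on every link separately (Theorem 2). The lower bound is proved in Section V, using planar networks (Theorem 13). Thus the gap for the queue objective grows as a power of the treewidth, and planarity does not reduce the exponent.

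The rounding begins with two known devices. One is a Gaussian projection to low dimension, as in [5]. The other is projection onto the circle from a random center, as in [15]. The second step is singular at its center, and its expected cost diverges logarithmically on short edges. Our contribution is a way to move this singularity while descending the elimination tree. It is suggested by the cops-and-robber description of treewidth [16]. The lower bound uses a dissection with few crossing points, in the spirit of [17], and the vortex-ball argument of Sandier [18] and Jerrard [19].

### C. Future Work

A factor $\sqrt{\log k}$ separates our bounds, and we have not been able to remove it. The constants in the upper bound are large, and we do not analyze the running time of the rounding. The lower-bound networks are artificial: they have parallel links and a very long route along which platoons never disperse. It remains to identify properties of real traffic that explain the ratios observed in [2].

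### Notation

We identify the plane with $\mathbb C$ and write $\mathbb T$ for the unit circle. We set $\operatorname{ph}(w)=w/|w|$ and $\operatorname{ph}(0)=1$. Integrals over points of the plane are with respect to area. The letters $c,C$ denote positive absolute constants that may change from line to line. For nonzero vectors $a,b$,
$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|a\|}.\tag{1}$$

## II. Problem Formulation

### A. Traffic Network Model

We use the model of [1], [2]. The set $V$ of $n$ nodes consists of the intersections and a source $\epsilon$. A link $l$ runs from $\tau(l)$ to $\sigma(l)\ne\tau(l)$, and parallel links are allowed. It has an average flow $f_l$, a green split $\gamma_l$, and a departure phasor $D_l=f_le^{-2\pi i\gamma_l}$.

A link leaving the source is an *entry link*. Its arrival phasor is a given $A_l\in\mathbb C$ with $|A_l|\le f_l$. Every other link has a travel time $\lambda_l$ and satisfies
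$$f_l=\sum_m\beta_{ml}f_m,\qquad A_l=e^{-2\pi i\lambda_l}\sum_m\beta_{ml}D_m,$$
where the turn ratios obey $\beta_{ml}\ge0$ and $\sum_l\beta_{ml}\le1$. If node $j$ has offset $\theta_j$ and $z_j=e^{-2\pi i\theta_j}$, the average queue on $l$ is $|A_lz_{\tau(l)}-D_lz_{\sigma(l)}|/2\pi$.

### B. Offset Optimization and Its Relaxation

For vectors $v_j$ in a common complex space, define
$$J(v)=\sum_l\|A_lv_{\tau(l)}-D_lv_{\sigma(l)}\|^2 .$$
Dropping the factor $(2\pi)^{-2}$, we put
$$\mathrm{opt}=\min_{z\in\mathbb T^V}J(z),\qquad \mathrm{sdp}=\min_{v_j\in\mathbb C^n,\ \|v_j\|=1}J(v).$$
In terms of the Gram matrix of the $v_j$, the second problem is the semidefinite program of [2], up to a sign and an additive constant. For unit vectors,
$$\|A_lv_{\tau(l)}-D_lv_{\sigma(l)}\|^2=(|A_l|-|D_l|)^2+|A_l||D_l|\,\|v_{\tau(l)}-g_lv_{\sigma(l)}\|^2,\tag{2}$$
where $g_l=\operatorname{ph}(\bar A_lD_l)$. So $J$ is a nonnegative constant plus a weighted phase synchronization objective.

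### C. Tree Decomposition

Treewidth refers to the underlying undirected graph on $V$. We use its standard description by elimination trees [20]. If the treewidth is at most $k$, there are a rooted forest on $V$, with parent map $t\mapsto t^-$, and sets $S_t\subseteq V\setminus\{t\}$ and $\mathcal I_t=S_t\cup\{t\}$, such that:

1. $|S_t|\le k$, and $S_t=\emptyset$ at every root;
2. $S_t\subseteq\mathcal I_{t^-}$ at every other node; and
3. every edge has the form $\{j,t\}$ with $j\in S_t$.

The $\mathcal I_t$ are the column index sets of a symbolic Cholesky factor. We write $u\preceq t$ if $u$ lies on the path from the root to $t$. The word "last" refers to this order. Properties 1 and 2 imply that
$$j\in S_t\quad\Longrightarrow\quad j\prec t\ \text{ and }\ j\in S_u\text{ for all }j\prec u\preceq t.\tag{3}$$

## III. Randomized Rounding

This section reduces the upper bound to a problem about points $x_j$ in the plane. The phases $\operatorname{ph}(x_j-p)$ vary slowly along edges that are far from the center $p$. We need to redefine them near $p$.

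**Definition 1.** Let $x\in\mathbb C^V$. A *filling* of $x$ with radius $R$ and cost $\Gamma$ is a jointly measurable family of random vectors $\zeta^p\in\mathbb T^V$, indexed by $p\in\mathbb C$, such that:

- (F1) $\zeta^p_j=\operatorname{ph}(x_j-p)$ whenever $|x_j-p|\ge R$; and
- (F2) for all $t\in V$ and $j\in S_t$,
$$\int_{|p-x_j|\le2R}\mathbb E|\zeta_j^p-\zeta_t^p|^2\,dp\le\Gamma|x_j-x_t|^2 .$$

Theorem 9 below gives every $x$ a filling of radius $1$ and cost $\Gamma$, where $1\le\Gamma\le C\sqrt{k\log(k+1)}$. Its construction is Borel in $x$. Given unit vectors $v_j\in\mathbb C^n$, we round them as follows.

1. Draw a $2\times n$ matrix $Z$ of independent standard complex Gaussians. Set $s_j=Zv_j/\|Zv_j\|$ and $x_j=s_{j,1}/s_{j,2}$.
2. Draw $p$ uniformly from the unit disc, and draw $\zeta^p$ from the filling of $x$.
3. Output $\hat z_j=\operatorname{ph}(s_{j,2})\,\zeta_j^p$.

**Theorem 2.** *Suppose that the network has treewidth at most $k\ge1$. For every link $l$, and for arbitrary $A_l,D_l\in\mathbb C$,*
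$$\mathbb E|A_l\hat z_{\tau(l)}-D_l\hat z_{\sigma(l)}|^2\le C\sqrt{k\log(k+1)}\ \|A_lv_{\tau(l)}-D_lv_{\sigma(l)}\|^2 .$$
*In particular, $\mathrm{opt}\le C\sqrt{k\log(k+1)}\ \mathrm{sdp}$.*

*Proof.* By (2), it suffices to show that $\mathbb E|\hat z_j-g\hat z_t|^2\le C\Gamma\|v_j-gv_t\|^2$ for $j\in S_t$ and $g\in\mathbb T$. Put $\Delta=\|s_j-gs_t\|$.

Write $v_j-gv_t=\alpha v_j+w$ with $w\perp v_j$. The vectors $Zv_j$ and $Zw$ are independent. Also $\|Zv_j\|^2$ has density $re^{-r}$, so $\mathbb E\|Zv_j\|^{-2}=1$. By (1),
$$\mathbb E\Delta^2\le4\,\mathbb E\frac{\|\alpha Zv_j+Zw\|^2}{\|Zv_j\|^2}=4(|\alpha|^2+2\|w\|^2)\le8\|v_j-gv_t\|^2 .$$
We now fix $Z$ and show that $\mathbb E|\hat z_j-g\hat z_t|^2\le C\Gamma\Delta^2$. This is trivial if $\Delta>1/100$, so assume otherwise.

If $|x_j|\ge3$, then $|x_t|\ge2$. By (F1), $\hat z_u=\operatorname{ph}(s_{u,1}-ps_{u,2})$ for both $u=j$ and $u=t$. Since $|s_{j,1}-ps_{j,2}|\ge1/2$, inequality (1) gives $|\hat z_j-g\hat z_t|\le C\Delta$.

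If $|x_j|<3$, then $|s_{j,2}|$ and $|s_{t,2}|$ are at least $0.3$. Hence $|\operatorname{ph}(s_{j,2})-g\operatorname{ph}(s_{t,2})|\le C\Delta$, and
$$|x_j-x_t|=\frac{|\det(s_j,gs_t)|}{|s_{j,2}s_{t,2}|}\le12\Delta<1 .$$
When $|p-x_j|>2$, property (F1) and inequality (1) give $|\zeta_j^p-\zeta_t^p|\le|x_j-x_t|$. The remaining centers are covered by (F2). Thus $\mathbb E|\zeta_j^p-\zeta_t^p|^2\le(1+\Gamma/\pi)(12\Delta)^2$, which proves the claim. ∎

## IV. Fillings for Sparse Networks

The choice $\zeta^p_j=\operatorname{ph}(x_j-p)$ has cost of order $\log(R/d)$ on an edge of length $d\ll R$. To remove the dependence on $d$, we show that a filling of small radius yields a filling of larger radius *with the same cost*.

Enlarging the radius adds a cost of order $\log k$. We recover it by occasionally moving the singularity away from the points $x_j$ with $j\in S_t$. These moves have a cost of their own, concentrated where the singularity passes close to such points. A second type of move makes the singularity less likely to lie at those same places, which recovers that cost as well.

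Throughout this section, $x\in\mathbb C^V$ is fixed, and
$$\eta=\frac{10^{-6}}{k+1},\qquad\delta=\frac\eta{100},\qquad q=\sqrt{\eta\log(1/\eta)},\qquad\Gamma=C_0\frac q\eta=C_0\frac{\log(1/\eta)}q.\tag{4}$$
Note that $\eta<q<1/100$. The absolute constant $C_0$ is chosen at the end, and no other constant in this section depends on it.

### A. Clear Lines

All lines are horizontal or vertical. In each direction we measure lines by their intercept, and $dL$ denotes the sum of the two measures. For a line $L$ and a set $B\subseteq V$, define the $1$-Lipschitz functions
$$r_L(w)=\sqrt{\eta^2+\operatorname{dist}(w,L)^2},\qquad\rho_B(w)=\min_{j\in B}|w-x_j|,$$
with $\rho_\emptyset=\infty$. Over the lines of one direction, for any $a>0$,
$$\int_{r_L(w)\ge a}\frac{dL}{r_L(w)^2}\le\int_{\mathbb R}\frac{dh}{\max(a^2,h^2)}=\frac4a .\tag{5}$$
Set
$$T(L,B)=\{p:\ r_L(p)\le q,\ \rho_B(p)\le15\,r_L(p)\},\qquad\ell(L,B)=\int_{T(L,B)}\frac{\eta\,dp}{\pi r_L(p)^2}.$$
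The line $L$ is *clear* for $B$ if $\operatorname{dist}(x_j,L)\ge20\eta$ for every $j\in B$ and $\ell(L,B)\le q/10$. Otherwise it is *blocked*. Every line is clear for $\emptyset$, and a line blocked for $B$ is blocked for every superset of $B$.

**Lemma 3.** *If $|B|\le k+1$, then the lines of either direction that are blocked for $B$ have measure at most $1/10$.*

*Proof.* The distance condition excludes measure at most $40\eta(k+1)<0.01$. Integrating over one direction and using (5) with $a=\rho_B(p)/15$,
$$\int\ell(L,B)\,dL\le\int_{\rho_B(p)\le15q}\frac{60\eta\,dp}{\pi\rho_B(p)}\le\sum_{j\in B}\int_{|p-x_j|\le15q}\frac{60\eta\,dp}{\pi|p-x_j|}\le0.0018\,q .$$
By Markov's inequality, the second condition excludes measure at most $0.018$. ∎

### B. Moving the Singularity

A center $p$ draws a random *ticket*, consisting of a type, a line $L$ and a destination $p'$. The direction of $L$ is chosen uniformly. Then:

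- with probability $q$, the ticket has *type I*, and $L$ passes through $p$;
- with probability $1-q$, it has *type II*, and the signed distance $h$ from $p$ to $L$ has the Cauchy density $\eta/(\pi(\eta^2+h^2))$.

Let $p^\circ$ be the projection of $p$ onto $L$. The destination $p'$ is uniform on the unit segment of $L$ that starts at $p^\circ$ and points right or up. The law of $p'-p$ does not depend on $p$.

We define a state $b_t\in\{0,1\}$ at each node, from the roots downward. Call $t$ an *update* if $L$ is clear for $S_t$ and $\rho_{S_t}(p)\ge3r_L(p)$. Every root is an update. For type I, the second condition follows from the first. At an update, set $b_t=1$ exactly when

- (type I) the line through $p$ perpendicular to $L$ is blocked for $\mathcal I_t$;
- (type II) $p\in T(L,S_t)$.

At every other node, set $b_t=b_{t^-}$. The singularity at node $t$ will be located at
$$p_t=p\ \text{ if }b_t=0,\qquad p_t=p'\ \text{ if }b_t=1 .$$
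The states do not depend on $p'$, and they all vanish if $r_L(p)>q$.

For a line $L$, let $\mu_L$ be the following measure on pairs (type, $p$). It is $q/2$ times arc length on $L$ for type I, and it is $\frac{1-q}2\cdot\frac{\eta\,dp}{\pi r_L(p)^2}$ for type II. By Fubini's theorem, every nonnegative function $F$ of the center, type and line satisfies
$$\int\mathbb E[F]\,dp=\iint F\,d\mu_L\,dL .\tag{6}$$

**Lemma 4.** *For every line $L$ and node $t$, we have $\int b_t\,d\mu_L\le q/10$.*

*Proof.* Let $u\preceq t$ be the last node such that $L$ is clear for $S_u$. Then $b_t=b_u$ for every ticket with line $L$. For type I, the node $u$ is an update. By Lemma 3, this type contributes at most $q/20$.

For type II, $b_u=1$ implies $p\in T(L,S_u)$. If $u$ is an update, this is the definition. Otherwise $\rho_{S_u}(p)<3r_L(p)$, while $r_L(p)\le q$ because the state is nonzero. Hence type II contributes at most $\ell(L,S_u)/2\le q/20$. ∎

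### C. The Phase Field

Fix a center and its ticket. For each node $t$, we construct a map $Y_t:\mathbb C\setminus\{p_t\}\to\mathbb T$ that preserves the phases already assigned to $S_t$.

A point $y$ is *open* at $t$ if $L$ is clear for $S_t$ and $\rho_{S_t}(y)\ge8r_L(y)$. Let $o_t(y)$ be the last node $u\preceq t$ at which $y$ is open. It depends on $L$, but not on $p$, $p'$ or the type.

Fix a smooth probability density $\phi$ supported in the disc of radius $1/2$ about $0$. Define
$$\kappa_t(w)=\int K(w,y)\,b_{o_t(y)}\,dy,\qquad K(w,y)=\frac1{r_L(w)^2}\,\phi\!\left(\frac{y-w}{r_L(w)}\right).$$
This is a smooth function with values in $[0,1]$. It averages earlier states over the disc $U(w)=\{y:|y-w|\le r_L(w)/2\}$, on which
$$\tfrac12r_L(w)\le r_L(y)\le\tfrac32r_L(w).\tag{7}$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $\chi_1(w)=\chi(|w-p|)$, $\chi_2(w)=\chi(|w-p|/r_L(p))$, and
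$$\Lambda_t=\chi_1\cdot\big(\chi_2\,b_t+(1-\chi_2)\kappa_t\big).$$
Let $P=[p,p^\circ]\cup[p^\circ,p']$ be the route from the center to the destination. Off $P$, define
$$\psi(w)=\operatorname{Arg}\frac{w-p^\circ}{w-p}+\operatorname{Arg}\frac{w-p'}{w-p^\circ},\qquad Y_t(w)=\operatorname{ph}(w-p)\,e^{i\Lambda_t(w)\psi(w)},$$
where $\operatorname{Arg}$ is the principal argument. The function $\psi$ is a smooth branch of $\arg\frac{w-p'}{w-p}$, and $|\psi|\le2\pi$.

**Lemma 5.** *The following statements hold.*

*(a) Within distance $\eta$ of $P$, we have $\Lambda_t=b_t$. Hence $Y_t(w)=\operatorname{ph}(w-p_t)$ there, and this formula extends $Y_t$ smoothly to $\mathbb C\setminus\{p_t\}$.*

*(b) Let $j\in S_t$. If $x_j$ is within distance $\eta$ of $P$, then $p_j=p_t$. If $x_j\ne p_t$, then $Y_j(x_j)=Y_t(x_j)$.*

*(c) If $|w-p_t|\ge\delta$, then*
$$|\nabla Y_t(w)|\le\frac C{\delta+|w-p|}+\frac C{\delta+|w-p'|}+C|\nabla\kappa_t(w)| .$$

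*Proof.* (a) If $r_L(p)>q$, then all states and $\Lambda_t$ vanish. Otherwise, every $w$ within distance $\eta$ of $P$ has $|w-p|\le2$, so $\chi_1(w)=1$. If $w$ is within distance $\eta$ of $[p,p^\circ]$, then also $\chi_2(w)=1$, and we are done.

In the remaining case, $\operatorname{dist}(w,L)\le\eta$. Every $y\in U(w)$ then has $\operatorname{dist}(y,L)\le2\eta$ and $r_L(y)\le2.2\eta$. Whenever $L$ is clear for $S_u$, we get $\rho_{S_u}(y)\ge18\eta\ge8r_L(y)$. So $y$ is open at every update, and $b_{o_t(y)}=b_t$. It follows that $\kappa_t(w)=b_t$.

(b) Let $j\prec u\preceq t$, so that $j\in S_u$ by (3). For $y\in U(x_j)$, inequality (7) gives $\rho_{S_u}(y)\le r_L(y)$, so $y$ is not open at $u$. Hence $\kappa_u(x_j)=\kappa_{u^-}(x_j)$. If $\chi_2(x_j)\ne0$, then $\rho_{S_u}(p)<3r_L(p)$, so also $b_u=b_{u^-}$. Therefore $\Lambda_t(x_j)=\Lambda_j(x_j)$. Both claims follow from this and (a).

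(c) Within distance $\eta$ of $P$, use (a). Elsewhere, $|w-p|$ and $|w-p'|$ exceed $\delta$, and the bound follows from
$$|\nabla\psi|\le\frac1{|w-p|}+\frac1{|w-p'|},\qquad|\nabla\Lambda_t|\le\frac C{|w-p|}+|\nabla\kappa_t| .\qquad∎$$

### D. Cost and Benefit of the Moves

Call a line $L$ *noisy* at $(w,t)$ if $o_t$ is not constant on $U(w)$, where both are defined with respect to $L$. Set
$$N_t(w)=\int_{L\text{ noisy at }(w,t),\ r_L(w)\le q/2}\frac{dL}{r_L(w)^2}\ \le\ \frac{2\pi}\eta .$$
This deterministic quantity governs both the cost of the moves and their benefit.

**Lemma 6.** *For all $w$ and $t$, we have $\int\mathbb E|\nabla\kappa_t(w)|^2\,dp\le C(1+qN_t(w))$.*

*Proof.* Fix $L$ and write $r=r_L(w)$. The function $\nabla_wK(w,\cdot)$ is supported in $U(w)$, is bounded by $Cr^{-3}$, and has integral zero. Thus $\nabla\kappa_t(w)=0$ unless $L$ is noisy. For a noisy line, apply the Cauchy–Schwarz inequality and then Lemma 4 at each node $o_t(y)$:
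$$\int|\nabla\kappa_t(w)|^2\,d\mu_L\le\frac C{r^4}\int_{U(w)}\int b_{o_t(y)}\,d\mu_L\,dy\le\frac{Cq}{r^2}.$$
Now integrate over the noisy lines, using (6). By (5), those with $r>q/2$ contribute at most $C$. ∎

**Lemma 7.** *Let $j\in S_t$ and $|w-x_j|\le\delta$. On the disc of radius $2\delta$ about $x_j$, the measure $\Omega\mapsto\int\mathbb P(p_t\in\Omega)\,dp$ has density at most*
$$1-\frac q4-\frac{\eta N_t(w)}{10}.$$

*Proof.* We first count the singularities that arrive. Given the center, type and line, the destination has density at most $1$ on $L$. By (6) and Lemma 4,
$$\int\mathbb P(b_t=1,\ p'\in\Omega)\,dp\le\frac q{10}\int\operatorname{length}(\Omega\cap L)\,dL=\frac q5\operatorname{area}(\Omega).$$
The singularities that stay have density $\mathbb P(b_t=0)$ at $p$. It therefore suffices to show that
$$\mathbb P(b_t=1)\ge\frac q2+\frac{\eta N_t(w)}{10}\qquad\text{whenever }|p-x_j|\le2\delta .\tag{8}$$

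*Type I.* Both lines through $p$ are blocked for $S_t$. Let $u\prec t$ be the last node for which at least one of them is clear for $S_u$, and let $L$ be such a line. Let $u'\preceq t$ be the child of $u$. The perpendicular line is blocked for $S_{u'}$, and hence for $\mathcal I_u\supseteq S_{u'}$. The type I ticket with line $L$ therefore has $b_u=1$, and it has no later update up to $t$. Its probability is $q/2$.

*Type II.* Let $L$ be noisy at $(w,t)$ with $r=r_L(w)\le q/2$. We claim that the type II ticket with line $L$ has $b_t=1$. Since $|p-w|\le3\delta\le0.03r$, we have
$$0.97r\le r_L(p)\le1.03r\le q,\qquad|y-p|\le0.53r\quad\text{for }y\in U(w).$$
Let $u\preceq t$ be the last update, and suppose that $b_u=0$. Then $\rho_{S_u}(p)>15r_L(p)$. By (7), every $y\in U(w)$ satisfies $\rho_{S_u}(y)>14r\ge8r_L(y)$, and so is open at $u$.

Conversely, if some $y\in U(w)$ is open at a node $u'$, then $\rho_{S_{u'}}(p)\ge4r-0.53r\ge3r_L(p)$, so $u'$ is an update. Hence $o_t(y)=u$ throughout $U(w)$. This contradicts the noisiness of $L$ and proves the claim.

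These tickets have total probability at least $\frac{1-q}{2\pi(1.03)^2}\,\eta N_t(w)\ge\eta N_t(w)/10$, which gives (8). ∎

### E. Overall Construction

**Lemma 8.** *For a sufficiently large absolute constant $C_0$ in (4), the following holds. If $x$ has a filling of radius $\delta$ and cost $\Gamma$, then it has a filling of radius $3$ and cost $\Gamma$.*

*Proof.* Draw the given filling $\tilde\zeta$ independently of the ticket, and define
$$\zeta^p_t=\begin{cases}\tilde\zeta_t^{\,p_t}&\text{if }|x_t-p_t|<\eta,\\ Y_t(x_t)&\text{otherwise.}\end{cases}$$
If $|x_t-p|\ge3$, then $\Lambda_t(x_t)=0$. Also $|x_t-p_t|>\eta$, because $|p_t-p|\le1+q$. This proves (F1).

By Lemma 5(a) and (F1) for $\tilde\zeta$, every node $u$ satisfies
$$\zeta_u^p=Y_u(x_u)\qquad\text{whenever }|x_u-p_u|\ge\delta .\tag{9}$$
To verify (F2), fix $j\in S_t$. Put $d=|x_j-x_t|$, and let $N$ be the supremum of $N_t(w)$ over the segment $[x_j,x_t]$. We split the integral in (F2) according to the position of $p_t$.

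*The far part: $|x_j-p_t|>2\max(d,\delta)$.* The segment stays at distance at least $\delta$ from $p_t$. Moreover $|x_j-p_j|\ge\delta$, since otherwise Lemma 5(b) would give $p_j=p_t$. By (9) and Lemma 5(b), $\zeta_j^p=Y_t(x_j)$ and $\zeta_t^p=Y_t(x_t)$. Thus $|\zeta_j^p-\zeta_t^p|^2$ is at most $d^2$ times the mean of $|\nabla Y_t|^2$ over the segment.

Because the law of $p'-p$ does not depend on $p$, every $w$ satisfies
$$\int_{|p-x_j|\le6}\mathbb E\left[\frac1{(\delta+|w-p|)^2}+\frac1{(\delta+|w-p'|)^2}\right]dp\le C\log\frac1\eta .$$
By Lemmas 5(c) and 6, the far part is therefore at most
$$C_1\big(\log(1/\eta)+qN\big)\,d^2\tag{10}$$
for an absolute constant $C_1$.

*The near part when $d\ge\delta$.* Here $p$ or $p'$ lies within distance $2d$ of $x_j$, so this part is at most $32\pi d^2$. Since $N\le2\pi/\eta$ and $1\le\log(1/\eta)\le q/\eta$, its sum with (10) is at most $C(q/\eta)d^2$. This is at most $\Gamma d^2$ when $C_0$ is large.

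*The near part when $d<\delta$.* Here $|x_j-p_t|\le2\delta$. By Lemma 5(b), $p_j=p_t$, and both endpoints lie within distance $\eta$ of this point. Hence both take their values from $\tilde\zeta^{\,p_t}$. Lemma 7 applies at every $w$ on the segment. Together with independence and (F2) for $\tilde\zeta$, it bounds the near part by
$$\left(1-\frac q4-\frac{\eta N}{10}\right)\Gamma d^2=\left(\Gamma-\frac{C_0}4\log\frac1\eta-\frac{C_0}{10}\,qN\right)d^2 .$$
For $C_0\ge10C_1$, its sum with (10) is at most $\Gamma d^2$. ∎

**Theorem 9.** *Every $x\in\mathbb C^V$ has a filling of radius $1$ and cost $\Gamma=O(\sqrt{k\log(k+1)})$.*

*Proof.* Scaling $x$, $p$ and $R$ by a common factor preserves the cost in Definition 1. Lemma 8 therefore turns a filling of any radius $R$ and cost $\Gamma$ into one of radius $3R/\delta$ and cost $\Gamma$.

Choose $m$ so that $R=(\delta/3)^m$ is smaller than every nonzero distance $|x_j-x_t|$. At this radius, take $\zeta_j^p=\operatorname{ph}(x_j-p)$. The integral in (F2) vanishes if $x_j=x_t$, and is at most $16\pi R^2\le16\pi|x_j-x_t|^2$ otherwise. Taking $C_0\ge16\pi$, we have a filling of cost $\Gamma$. Now apply Lemma 8 a total of $m$ times. ∎

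This completes the proof of Theorem 2.

## V. Planar Networks with a Large Gap

We now construct a network whose entry links force the offsets to wind once around its perimeter. The offsets must then wind around some face as well. Large faces are made expensive by heavy traffic, and small faces are expensive because of the logarithmic cost of a singularity. The relaxation avoids both costs by using a second complex dimension.

### A. Construction

Fix an integer $h\ge1$ and put $m=h^2$. All squares below are closed. The *cell* of generation $0$ is $Q_0=[-1,1]^2$.

Divide each cell of generation less than $h$ into a $(2m+1)\times(2m+1)$ grid. The $4m+1$ squares in the middle row or middle column are *blocks*. The four remaining corner regions, each consisting of $m\times m$ grid squares, are cells of the next generation. Cells of generation $h$ are *leaves*. Blocks and leaves are together called *tiles*.

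Cells of the same generation are disjoint, and leaves have side at most $2^{1-h}$. Since $(4m+1)/(2m+1)^2\le1/m$, the blocks have total area at most $4h/m=4/h$.

The intersections are the corners of the tiles. The streets are the segments into which the intersections divide the sides of the tiles. Finally, join the source to every intersection on $\partial Q_0$. The resulting graph is planar.

**Lemma 10.** *This graph has treewidth at most $Ch^2$.*

*Proof.* For a cell $Q$, let $X_Q$ consist of the points of $Q$ that are corners of $Q_0$, or corners of a block cut from $Q$ or from an ancestor of $Q$. This set contains the corners of $Q$. Blocks cut from ancestors have side at least $1/m$ times that of $Q$. Their interiors are disjoint from each other and from $Q$, so they contribute $O(m)$ points. Thus $|X_Q|\le Cm$.

Every intersection belongs to some $X_Q$. The cells containing it form a chain, and once it enters $X_Q$ it remains in the sets of all smaller cells of that chain. Its occurrences are therefore connected in the tree of cells.

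Given a street $xx'$, let $Q$ be the smallest cell containing it. Suppose that $x\notin X_Q$. Then $x$ lies in a child $Q'$ of $Q$, and is not a corner of $Q'$. The street must leave $Q'$ at $x$, perpendicularly to a side of $Q'$. This makes $x$ a corner of a tile adjacent to $Q'$ from outside. Such a tile is a block cut from $Q$ or from an ancestor of $Q$, which contradicts $x\notin X_Q$. Hence both endpoints lie in $X_Q$.

The sets $X_Q\cup\{\epsilon\}$ therefore form a tree decomposition. ∎

For a square $F$ of side $s_F$ that is a tile or is $Q_0$, define
$$E_F(v)=s_F\sum_{\text{streets }xx'\subseteq\partial F}\frac{\|v_x-v_{x'}\|^2}{|x-x'|}.$$
We will work with the objective
$$\mathcal J(v)=h\sum_{\text{blocks }F}E_F(v)+\sum_{\text{leaves }F}E_F(v)+E_{Q_0}(v)+h\sum_{x\in V\cap\partial Q_0}\|\operatorname{ph}(x)v_\epsilon-v_x\|^2 .$$

To realize it in the traffic model, observe that each edge $e$ has a positive rational coefficient $w_e$ in $\mathcal J$. Choose $M>0$ so that every $Mw_e$ is an even integer. Give each street $Mw_e/2$ parallel links in each direction, with travel time $1$. Give the source edge at $x$ a total of $Mh$ entry links, each with $A_l=\operatorname{ph}(x)$. Set $f_l=1$ and $\gamma_l=0$ on all links.

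The street links have an Euler circuit. Route the vehicles from one entry link along this circuit and then out of the network. Let the vehicles from all other entry links exit at their first intersection. Then $A_l=D_l=1$ on every street link, and $J=M\mathcal J$.

### B. The Semidefinite Bound

**Lemma 11.** *There are unit vectors $v_j\in\mathbb C^2$ with $\mathcal J(v)\le768$.*

*Proof.* Let $v_\epsilon=(0,1)$, and let $v_x$ be the normalization of $(\max(1-|x|,0),\,x)$. On $\partial Q_0$ we have $v_x=\operatorname{ph}(x)v_\epsilon$, so the source terms vanish.

Before normalization, the map is $\sqrt2$-Lipschitz and has norm at least $1/\sqrt2$. By (1), $x\mapsto v_x$ is $4$-Lipschitz, and so $E_F(v)\le64s_F^2$. The area bounds give $\mathcal J(v)\le64(h\cdot4/h+4+4)=768$. ∎

### C. The Optimal Value

**Lemma 12.** *Every $z\in\mathbb T^V$ satisfies $\mathcal J(z)\ge ch$.*

*Proof.* We may assume that $z_\epsilon=1$ and $\mathcal J(z)\le h/4$. Extend $z$ along each street at constant speed, following a shortest arc of $\mathbb T$. Writing $z'$ for the derivative along the boundary of a square, we have
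$$s_F\int_{\partial F}|z'|^2\le\frac{\pi^2}4E_F(z).\tag{11}$$
By the Cauchy–Schwarz inequality, a map of nonzero degree from a closed curve of length $P$ to $\mathbb T$ satisfies
$$\int|z'|^2\ge4\pi^2/P.\tag{12}$$
Thus a tile whose boundary has nonzero degree has $E_F(z)\ge4$. It follows that all blocks have degree zero, and that at most $h/16$ leaves have nonzero degree. Call these leaves *singular*.

At each intersection on $\partial Q_0$, we have $|z_x-\operatorname{ph}(x)|\le1/2$, so the two phases differ by less than $\pi/6$. A boundary street subtends an angle of at most $\pi/2$ at the origin. Since $\pi/2+2\pi/6<\pi$, the degree of $z$ on $\partial Q_0$ equals that of $\operatorname{ph}(x)$, which is $1$. The degrees of the singular leaves therefore sum to $1$.

Next we extend $z$ off the streets. On the boundary of a nonsingular tile $F$, write $z=e^{i\varphi}$ with $\varphi$ real and continuous. Let $\varphi_0$ be one of its values, and let $x_F$ be the center of $F$. Define
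$$\varphi(x_F+t(x-x_F))=\varphi_0+t(\varphi(x)-\varphi_0),\qquad x\in\partial F,\ 0\le t\le1 .$$
The gradient at this point is at most $C(|\varphi'(x)|+|\varphi(x)-\varphi_0|/s_F)$, and $|\varphi(x)-\varphi_0|^2\le4s_F\int_{\partial F}|\varphi'|^2$. By (11), $\int_F|\nabla z|^2\le CE_F(z)$.

Outside $Q_0$, set $z(tx)=z(x)$ for $x\in\partial Q_0$ and $1\le t\le2$. This adds energy at most $CE_{Q_0}(z)$. We obtain a Lipschitz map $z:\Omega\to\mathbb T$, where $\Omega$ is $[-2,2]^2$ minus the interiors of the singular leaves, with
$$\int_\Omega|\nabla z|^2\le C\mathcal J(z).\tag{13}$$

We bound this integral from below by growing rectangles, following [18], [19]. Start with the singular leaves. They are disjoint and have total perimeter $P_0\le h2^{-h}$. During the time interval $0\le t\le1$, choose a rectangle of nonzero degree and move its four sides outward at unit speed. When two rectangles meet, replace them by their bounding rectangle. Repeat this until the rectangles are disjoint, and then choose again.

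The degrees always sum to $1$, so a choice is always possible. There are finitely many mergers, and none increases the total perimeter. At time $t$, the rectangles therefore lie in $[-1-t,1+t]^2$ and have total perimeter at most $P_0+8t$. The moving boundaries sweep out nonoverlapping parts of $\Omega$. By (12) and Fubini's theorem,
$$\int_\Omega|\nabla z|^2\ge\int_0^1\frac{4\pi^2\,dt}{P_0+8t}\ge\frac{\pi^2}2\log\left(1+\frac{8\cdot2^h}h\right)\ge ch .$$
Comparison with (13) completes the proof. ∎

**Theorem 13.** *For every $k\ge1$, there is a planar traffic network of treewidth at most $k$ with $\mathrm{opt}>0$ and $\mathrm{opt}\ge c\sqrt k\ \mathrm{sdp}$.*

*Proof.* For large $k$, take the largest $h$ for which Lemma 10 guarantees treewidth at most $k$. Then $h\ge c\sqrt k$, and Lemmas 11 and 12 give $\mathrm{sdp}\le768M$ and $\mathrm{opt}\ge chM$. For the finitely many remaining $k$, decrease $c$ and use a single entry link with $A_l=0$ and $D_l=1$, for which $\mathrm{opt}=\mathrm{sdp}=1$. ∎

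*Remark 14.* The constructed network has at least $4^h$ intersections, so its treewidth is $O(\log^2n)$. It is thus within the range where the algorithm of [2] solves the relaxation in $n^{1.5+o(1)}$ time at fixed accuracy, once parallel links are aggregated.

## VI. Conclusion

Measured by the total squared queue length, the worst-case integrality gap of offset optimization on networks of treewidth $k$ has order $\sqrt k$, up to a factor $\sqrt{\log k}$. The same statement holds within the class of planar networks. Bounded treewidth therefore guarantees that the semidefinite bound is within a constant factor of the optimum, independently of the size of the network and of its traffic data.
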